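# A Short Proof of the Hypoconvergence of Monte Carlo Likelihoods

Claude

*Autonomous unpublished manuscript*

## Abstract

For a family of densities known up to normalization, Geyer (1992, 1994) proved that the Monte Carlo log likelihood hypoconverges almost surely to the exact one. The hypotheses are a separable metric parameter space, a sampler obeying the ergodic theorem, and two semicontinuity conditions on the unnormalized densities. We give a shorter proof under the same hypotheses. One chain of inequalities is established on each set of a countable base, and monotone convergence closes the chain at every parameter point. This yields both halves of hypoconvergence at once, together with the semicontinuity of the likelihood and the normalizer. The original proof establishes that semicontinuity first and then combines it with a specially constructed dense set; neither step is needed here. The same chain handles missing data, given analogous semicontinuity conditions, a Wald-type integrability condition, and a conditional sampler that avoids null sets.

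## 1 Monte Carlo Likelihood

### 1.1 Normalized Families

Let $h_\theta$, $\theta\in\Theta$, be nonnegative real-valued measurable functions whose integrals $c(\theta)=\int h_\theta\,d\mu$ are finite and positive. The densities $h_\theta/c(\theta)$ form a *normalized family* with *normalizer* $c$. Simulation is done from the distribution $P$ with density $h_\psi/c(\psi)$, where $h_\psi$ is another such function, not necessarily in the family. As usual, $h_\psi$ is positive at the observation $x$, and each $h_\theta$ vanishes $\mu$-almost everywhere on $\{h_\psi=0\}$.

Put $g_\theta=h_\theta/h_\psi$ where $h_\psi>0$, and $g_\theta=0$ elsewhere. Write $Ef=\int f\,dP$, and write $E_nf=n^{-1}\sum_{i=1}^n f(X_i)$ for the average over the simulated points. Then

$$
0<Eg_\theta=\frac{c(\theta)}{c(\psi)}<\infty. \tag{1}
$$

The likelihood ratio against $\psi$ and its Monte Carlo approximation (Geyer and Thompson, 1992) are

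$$
L(\theta)=\frac{g_\theta(x)}{Eg_\theta},\qquad L_n(\theta)=\frac{g_\theta(x)}{E_ng_\theta}, \tag{2}
$$

and the log likelihoods are $l=\log L$ and $l_n=\log L_n$. A fraction with denominator zero is read as $+\infty$. Any other value for $0/0$ in $L_n$ would leave the proofs unchanged.

All we use about the sampler is the ergodic theorem: for each $P$-integrable $f$,

$$
E_nf\to Ef\quad\text{almost surely.} \tag{3}
$$

This is what irreducibility of the Metropolis-Hastings algorithm supplies in Geyer (1992), and it is the only use made of irreducibility there. Appendix A.1 gives the precise statement.

The null set in (3) depends on $f$. So $l_n(\theta)\to l(\theta)$ almost surely for each $\theta$, but there may be no sample path on which this holds for all $\theta$ (Appendix A.2). Theorem 1 of Geyer (1992) shows that hypoconvergence nevertheless holds on almost every path. Section 2.1 gives a short proof of that theorem, and Section 3 compares it with earlier proofs.

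### 1.2 Missing Data

When only part of the data is observed, the numerator in (2) is also an integral. The likelihood ratio and its approximation take the form

$$
L(\theta)=\frac{E^\star a_\theta}{Eg_\theta},\qquad L_n(\theta)=\frac{E_n^\star a_\theta}{E_ng_\theta}. \tag{4}
$$

Here $E^\star$ is expectation under the conditional distribution $P^\star$ of the missing data given the observed data, at the parameter $\psi$, and $E_n^\star$ averages over a second sample $X_1^\star,X_2^\star,\dots$ simulated from $P^\star$. The nonnegative measurable function $a_\theta$ is the complete-data ratio $h_\theta/h_\psi$ with the observed part held fixed. This is the scheme of Gelfand and Carlin (1991). If the complete-data densities are already normalized, the denominators are replaced by one, which amounts to taking $g_\theta\equiv1$ in (4). That is the scheme of Thompson and Guo (1991).

## 2 Convergence of the Likelihood

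### 2.1 The Main Theorem

The sequence $l_n$ *hypoconverges* to $l$ if, at every $\theta$,

$$
\inf_{B}\,\liminf_{n\to\infty}\,\sup_B l_n\;=\;\inf_{B}\,\limsup_{n\to\infty}\,\sup_B l_n\;=\;l(\theta), \tag{5}
$$

where $B$ ranges over the neighborhoods of $\theta$ (Attouch, 1984). Since the logarithm is an increasing homeomorphism from $[0,\infty]$ onto $[-\infty,\infty]$, we may work with $L_n$ and $L$ instead.

**Theorem 1** (Geyer). *In the setting of Section 1.1, let $\Theta$ be a separable metric space and let the sampler satisfy (3), as an irreducible Metropolis-Hastings sampler does (Appendix A.1). Suppose that the map $\varphi\mapsto h_\varphi(z)$ is*

(a) *lower semicontinuous at each given $\theta$ for $P$-almost every $z$, the null set being allowed to vary with $\theta$;*

(b) *upper semicontinuous on $\Theta$ for $z=x$ and for all $z$ outside a single $P$-null set $N$.*

*Then, with probability one, $l_n$ hypoconverges to $l$. Moreover, $l$ is upper semicontinuous and $c$ is lower semicontinuous.*

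PROOF. For a nonempty open set $B$ put

$$
u_B=\sup_{\varphi\in B}g_\varphi(x),\qquad m_B(z)=1_{\{z\notin N\}}\,\inf_{\varphi\in B}g_\varphi(z).
$$

By (b), the infimum is unchanged when restricted to a countable dense subset of $B$, so $m_B$ is measurable. For every $\varphi\in B$ we have $0\le m_B\le g_\varphi$. Hence $m_B$ is integrable and

$$
L_n(\varphi)\;\le\;\sup_B L_n\;\le\;\frac{u_B}{E_nm_B}. \tag{6}
$$

Let $n\to\infty$, applying (3) on the right to $m_B$, and on the left to $g_\varphi$ for each $\varphi$ in a fixed sequence in $B$ along which $L$ tends to $\sup_BL$. This gives, almost surely,

$$
\sup_B L\;\le\;\liminf_{n\to\infty}\,\sup_B L_n\;\le\;\limsup_{n\to\infty}\,\sup_B L_n\;\le\;\frac{u_B}{Em_B}. \tag{7}
$$

Almost every sample path therefore satisfies (7) for all $B$ in a countable base. Fix such a path.

Given any $\theta$, take members $B_1\supset B_2\supset\cdots$ of the base that contain $\theta$ and have diameters tending to zero. Then $u_{B_k}\downarrow g_\theta(x)$ by (b), and $m_{B_k}\uparrow g_\theta$ $P$-almost everywhere by (a). By monotone convergence and (1),

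$$
Em_{B_k}\uparrow Eg_\theta>0,\qquad\text{so}\qquad \frac{u_{B_k}}{Em_{B_k}}\to L(\theta). \tag{8}
$$

The first term of (7) is at least $L(\theta)$, so *all four terms of (7) tend to $L(\theta)$ along $B_k$*. For the middle two terms this is (5), and for the first it is upper semicontinuity of $L$ at $\theta$. Finally, $\inf_{B_k}c\ge c(\psi)Em_{B_k}\to c(\theta)$, which is lower semicontinuity of $c$ at $\theta$. □

REMARK. The null sets in (a) cause no trouble because they enter only in (8), which concerns integrals under $P$ and does not involve the sample path. The path may even visit $N$, since (6) holds regardless.

### 2.2 The Theorem with Missing Data

Only the bound on the numerator has to change.

**Theorem 2.** *Let $\Theta$ be a separable metric space, and let $l$ and $l_n$ be the logarithms of the functions in (4). Suppose that $0<Eg_\theta<\infty$ for all $\theta$, and that $\varphi\mapsto g_\varphi(z)$ satisfies (a) and is upper semicontinuous for all $z$ outside a single $P$-null set. Suppose that both samplers satisfy (3) for their respective targets, and that the law of each $X_i^\star$ is absolutely continuous with respect to $P^\star$. Assume also that*

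(c) *$\varphi\mapsto a_\varphi(z)$ is upper semicontinuous at each given $\theta$ for $P^\star$-almost every $z$;*

(d) *$\varphi\mapsto a_\varphi(z)$ is lower semicontinuous on $\Theta$ for all $z$ outside a single $P^\star$-null set $N^\star$;*

(e) *every $\theta$ has an open neighborhood $V$ with $E^\star\sup_{\varphi\in V}a_\varphi<\infty$.*

*Then, with probability one, $l_n$ hypoconverges to $l$. Moreover, $l$ is upper semicontinuous.*

PROOF. Define $m_B$ as before, and put

$$
M_B(z)=1_{\{z\notin N^\star\}}\,\sup_{\varphi\in B}a_\varphi(z),\qquad u_B=E^\star M_B.
$$

By (d), the supremum may be restricted to a countable dense subset of $B$, so $M_B$ is measurable. Keep only those members of the countable base with $u_B<\infty$. By (e) they still form a base.

Almost surely, no $X_i^\star$ falls in $N^\star$ or in one of the countably many null sets $\{M_B=\infty\}$. Then (6) holds with $E_n^\star M_B$ in place of $u_B$, and applying (3) to both samples gives (7). Along $B_k$ we have $M_{B_k}\downarrow a_\theta$ $P^\star$-almost everywhere by (c), so $u_{B_k}\downarrow E^\star a_\theta$ because $u_{B_1}<\infty$. Thus (8) holds, and the four terms of (7) again tend to $L(\theta)$. □

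This gives the hypoconvergence assertions of Theorems 2 and 3 in Geyer (1992), with an explicit condition to keep the conditional sampler out of null sets. The condition holds for a Markov chain with invariant distribution $P^\star$ whose initial law is absolutely continuous with respect to $P^\star$. No independence between the two samples is required.

### 2.3 Maximizers

The standard consequence for estimation (Attouch, 1984, Theorem 1.10) can also be read from (7).

**Corollary 3.** *Under the hypotheses of Theorem 1 or Theorem 2, the following holds with probability one. If $l_n(\hat\theta_n)\ge\sup_\Theta l_n-\epsilon_n$ with $\epsilon_n\to0$, then every cluster point of $\hat\theta_n$ maximizes $l$. If in addition the sequence stays in a compact set and $l$ has a unique maximizer, then $\hat\theta_n$ converges to that maximizer.*

PROOF. Since the base covers $\Theta$, the first inequality in (7) gives $\sup_\Theta l\le\liminf_n l_n(\hat\theta_n)$. If $\theta$ is a cluster point, each of its neighborhoods $B_k$ contains infinitely many terms of the sequence. Hence

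$$
\sup_\Theta l\;\le\;\limsup_{n\to\infty}\,\sup_{B_k}l_n,
$$

and the right side tends to $l(\theta)$ as $k\to\infty$. A sequence in a compact metric space with only one cluster point converges. □

## 3 Discussion

Theorem 1 is Geyer's, and so is the upper bound in (7). The device of bounding a function by its extreme values over small neighborhoods goes back to Wald (1949). The contribution here is to show that the limit (8), which is needed for the upper bound in any case, also does the work of the rest of the proof.

Geyer (1992) treats the two halves of (5) separately. For the lower half he constructs a dense set of near-maximizers, with tolerances tied to an enumeration of the base. He proves lower semicontinuity of $c$ by Fatou's lemma and deduces upper semicontinuity of $l$. He then uses that property to recover $l(\theta)$ from the values of $l$ on the dense set. The upper half is a second computation, ending in dominated convergence.

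In the proof above, the lower half uses no regularity at all. The first inequality of (7) holds for any family, and its left side already dominates $L(\theta)$. All that remains of the dense set is a maximizing sequence in $B$. Semicontinuity becomes a consequence of the argument, and there is one passage to the limit under the integral sign instead of two. Keeping numerator and denominator in one fraction also removes the need, in the missing-data case, for a theorem about sums of hypoconvergent sequences.

The shortest earlier argument we know is that of Miasojedow et al. (2014, Theorem 2). It adapts Geyer's proof to adaptive importance sampling, assuming continuity and bounded second moments, and it too obtains the lower half directly from pointwise convergence. It does not prove Theorem 1, however. It treats only the normalizer, which suffices when $h_\theta(x)$ is continuous in $\theta$. It also passes to the limit at all points of a neighborhood simultaneously, without discussing the null sets. Appendix A.2 shows that such simultaneous convergence can fail. Taking the supremum of the constants $L(\varphi)$ for one fixed $B$ at a time, as in (7), avoids this difficulty.

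There are also general epigraphical laws of large numbers. Hess (1996) and Choirat et al. (2003) use Lipschitz approximations, and Korf and Wets (2001) use a scalarization of random lower semicontinuous functions. Royset and Wets (2017, Proposition 7.1) use a countable dense subset of the epigraph, having first proved the limit semicontinuous. These results assume lower semicontinuity in the parameter outside a single null set, so they do not apply as they stand under (a). For example, $h_\theta=1_{[0,\theta]}$ with $\theta\in(0,1]$ and $P$ uniform on $[0,1]$ satisfies (a) and (b), yet $\theta\mapsto h_\theta(z)$ fails to be lower semicontinuous for every $z\in(0,1]$. None of these results is used here.

## A Appendix

### A.1 The Ergodic Theorem

Let $X_1,X_2,\dots$ be an irreducible Markov chain with invariant probability distribution $P$, and let $f$ be $P$-integrable. Then $E_nf\to Ef$ almost surely from $P$-almost every starting point, and hence from every initial law absolutely continuous with respect to $P$. If the chain is Harris recurrent, the convergence holds from every initial law. See Asmussen and Glynn (2011) and Meyn and Tweedie (1993, Chapter 17).

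The proof of Theorem 1 applies (3) to countably many functions, all chosen before the simulation. The theorem therefore holds from almost every starting point of an irreducible chain, and from every starting point of a Harris recurrent one.

### A.2 Failure of Pointwise Convergence

This example is not used in the proofs. It shows that almost sure convergence at all parameter points together can fail, even with a compact parameter space, continuous evaluation maps, finite variances and independent sampling.

Let the sample space consist of the pairs $(k,j)$ with $k\ge1$ and $1\le j\le64^k$, and let $P=\mu$ give mass $128^{-k}$ to $(k,j)$. Let $\Theta=\prod_k\{1,\dots,64^k\}$ with the product topology. Take $h_\psi=1$ and

$$
h_\theta(k,j)=g_\theta(k,j)=1+8^k\,1_{\{j=\theta_k\}}.
$$

Each evaluation map depends on one coordinate of $\theta$, so it is continuous. For all $\theta$ we have $Eg_\theta=16/15$ and $E(g_\theta-1)^2=1$.

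Sample independently from $P$, and let $T_k$ be the first time a point with first coordinate $k$ appears. Its mean is $2^k$. By Markov's inequality and the Borel-Cantelli lemma, almost surely $T_k\le4^k$ for all large $k$. Choose $\theta_k$ to be the second coordinate of $X_{T_k}$. For this path-dependent $\theta$,

$$
E_{T_k}g_\theta\ge 8^k/T_k\ge2^k
$$

for all large $k$. Thus almost every path has a parameter point at which $\liminf_n l_n(\theta)=-\infty$, although $l(\theta)$ is finite.
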